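# Sketching Subadditive Functions with a Single Chain

Claude

*Autonomous unpublished manuscript*

## Abstract

Badanidiyuru, Dobzinski, Fu, Kleinberg, Nisan and Roughgarden proved that polynomially many demand queries suffice to find an $\tilde O(\sqrt n)$-sketch of any monotone subadditive function on $n$ items. We give a self-contained proof consisting of one elementary lemma, one loop and one summation. The sketch stores the values of the singletons and of a single chain of sets.

The proof also improves the ratio, from the $O(\sqrt n\log^3 n)$ of the original proof and of its simplification by Cohavi and Dobzinski to $O(\sqrt{n\log n})$. If the number of queries is unrestricted, another chain gives ratio $2\sqrt n$, which is optimal up to a constant factor.

## 1 Introduction

Let $N$ be a set of $n\ge2$ items. Throughout, $f:2^N\to\mathbb R_+$ is monotone, has $f(\emptyset)=0$, and is *subadditive*: $f(S\cup T)\le f(S)+f(T)$ for all $S,T$. Such a function models a bidder who sees no complementarities among the items. An *$\alpha$-sketch* of $f$ is a function $g$ that has a description of $\mathrm{poly}(n)$ bits and satisfies $f(S)/\alpha\le g(S)\le f(S)$ for every $S$. As in [1], we take the values of $f$ to be integers bounded by some $M=\mathrm{poly}(n)$. Real values are discussed at the end of Section 2.

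A *demand query* specifies nonnegative item prices $p_j$ and returns a set $T$ of maximum *utility* $f(T)-\sum_{j\in T}p_j$, with ties broken arbitrarily. A *value query* specifies $S$ and returns $f(S)$.

Goemans et al. [8] used approximate John ellipsoids to find $O(\sqrt n\log n)$-sketches of monotone submodular functions with value queries. The main theorem of Badanidiyuru et al. [1] is that every subadditive function has an $\tilde O(\sqrt n)$-sketch that can be found with polynomially many demand queries. Their proof adds universal sequences, supporting prices and cardinality-constrained maximization to the ellipsoidal method, and gives ratio $O(\sqrt n\log^3n)$. Balcan et al. [3] independently obtained the existence statement. A separate lower bound in [1] shows that ratio $o(\sqrt n)$ is impossible.

The simplest earlier proof of the full theorem that we know is due to Cohavi and Dobzinski [5]. It avoids geometry by repeatedly removing sets whose items have large supporting prices. It first reduces to the case where the singleton values lie within a factor $n^2$ of each other. It then runs a removal process for each of $O(\log^2n)$ guesses of a size and a price, separating heavy from light items each time. The process calls two algorithms from other papers, one for cardinality-constrained maximization and one for approximate supporting prices. The analysis buckets the items of the target set by their supporting prices. The ratio is again $O(\sqrt n\log^3n)$.

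We also remove sets one after another, but we run the process only once. We need no preliminary reduction, guessing, division into heavy and light items, bucketing or constrained maximization. Our only tool, Lemma 2.1, is a form of the uniform-price argument of Dobzinski [6] and of Balcan, Blum and Mansour [2]. It takes the place of the supporting-price subroutine that [1] and [5] import, and we prove it in full. Our contribution is the observation that one pass of this lemma already gives a sketch, provided one records the value of *what remains* after each removal.

The form of our sketch is related to universal set cover, introduced by Jia et al. [10]. In that setting, Grandoni et al. [9] cover some elements in bulk and the others individually, as we do. Ezra et al. [7] deduce from [10] that every subadditive function is within a factor $O(\sqrt{n\log n})$ of a function that charges for each part of a fixed partition that the set meets. This already implies that sketches with our ratio exist. However, their reduction lists all $2^n$ subsets, so it does not give the algorithmic statement.

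Section 2 contains the entire proof of the main theorem and relies on no outside result. Section 3 gives two short additions, which that proof does not use.

### 1.1 Sketching with a Chain: an Overview

The sketches of [1, 5] look for evidence that $f(S)$ is large. We look for evidence that it is small. For any set $R$, we can cover $S$ by $R$ and the single items of $S\setminus R$. Each of these items is worth at most $f(S)$. The cover therefore has total value at most $2\lambda f(S)$ whenever

$$f(R)\le\lambda f(S)\qquad\text{and}\qquad |S\setminus R|\le\lambda .$$

We want a short list of sets that contains such an $R$ for every $S$, with $\lambda$ close to $\sqrt n$.

Ignore logarithmic factors for the moment. Offering the items of $R$ at a suitable uniform price yields a block $D\subseteq R$ with the following property: a set worth a $1/\lambda$ fraction of $f(R)$ contains at most a $1/\lambda$ fraction of the items of $D$. Start from $R=N$ and keep removing such blocks. When $f(R)$ first drops to $\lambda f(S)$ or below, at most a $1/\lambda$ fraction of the removed items belong to $S$. Hence $|S\setminus R|\le n/\lambda$, and $\lambda=\sqrt n$ meets both requirements.

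## 2 Finding a Sketch using Demand Queries

Let $L=1+\lceil\log_2n\rceil$ and $\lambda=\sqrt{nL}$.

**Theorem 2.1.** *Every subadditive $f$ has a $2\lambda$-sketch of $O(n\log n)$ bits. A deterministic algorithm finds it in polynomial time with polynomially many demand queries.*

**Definition 2.1.** *For a nonempty family $\mathcal C$ of subsets of $N$, let*

$$h_{\mathcal C}(S)=\min_{R\in\mathcal C}\Big(f(R)+\sum_{j\in S\setminus R}f(\{j\})\Big).$$

Monotonicity and subadditivity give $f\le h_{\mathcal C}$ for every $\mathcal C$. We build $\mathcal C$ from the blocks supplied by the following lemma.

**Lemma 2.1.** *Given $R\subseteq N$ and its value $f(R)>0$, we can use $L$ demand queries to find a nonempty $D\subseteq R$ such that*

$$\frac{|S\cap D|}{|D|}\le L\cdot\frac{f(S)}{f(R)}\qquad\text{for all }S\subseteq N.$$

*Proof.* Let $c=f(R)/L$. For $k=0,\dots,L-1$, make a query with price $q_k=c/2^k$ on each item of $R$ and the prohibitive price $M+1$ on all other items. Let $A_k\subseteq R$ be the answer, and let $u_k=f(A_k)-q_k|A_k|$ be its utility.

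We claim that $q_k|A_k|\ge c$ for some $k$. Suppose not. Then $A_0=\emptyset$, so $u_0=0$. For $k\ge1$, the set $A_k$ was also available at price $q_{k-1}=2q_k$, so

$$u_{k-1}\ge f(A_k)-2q_k|A_k|=u_k-q_k|A_k|>u_k-c .$$

Summing gives $u_{L-1}<(L-1)c$. But $q_{L-1}\le c/n$, so buying all of $R$ shows that $u_{L-1}\ge f(R)-c=(L-1)c$, a contradiction.

Take such a $k$ and let $D=A_k$. At price $q_k$, the utility of $D$ is at least that of $D\setminus S$. Together with subadditivity and monotonicity, this gives

$$q_k|S\cap D|\le f(D)-f(D\setminus S)\le f(S\cap D)\le f(S).$$

Dividing by $q_k|D|\ge f(R)/L$ proves the lemma. ∎

The algorithm is as follows.

1. Let $R_0=N$.
2. For $i=0,1,\dots$, as long as $f(R_i)>0$: apply Lemma 2.1 to $R_i$ to get $D_i$, and let $R_{i+1}=R_i\setminus D_i$.
3. Output the resulting chain $\mathcal C=\{R_0,\dots,R_m\}$, the values $f(R_i)$, and the values of all singletons.

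The blocks $D_i$ are nonempty and disjoint, so the loop ends with $m\le n$ and $f(R_m)=0$.

**Claim 2.1.** *For every $S\subseteq N$ we have $h_{\mathcal C}(S)\le2\lambda f(S)$.*

*Proof.* Let $t$ be the first index with $f(R_t)\le\lambda f(S)$. It exists because $f(R_m)=0$. For $i<t$ we have $f(S)/f(R_i)<1/\lambda$, so Lemma 2.1 gives

$$|S\setminus R_t|=\sum_{i<t}|S\cap D_i|\le\frac L\lambda\sum_{i<t}|D_i|\le\frac{Ln}{\lambda}=\lambda. \tag{2.1}$$

Every item of $S$ has value at most $f(S)$. Therefore $h_{\mathcal C}(S)\le f(R_t)+\lambda f(S)\le2\lambda f(S)$. ∎

*Proof of Theorem 2.1.* By the claim and the inequality $f\le h_{\mathcal C}$, the function $g=h_{\mathcal C}/(2\lambda)$ satisfies $f/(2\lambda)\le g\le f$. To describe $g$, we list for each item the last index $i$ such that $R_i$ contains it, along with the values of at most $2n$ nonempty sets. This takes $O(n\log n)$ bits. The algorithm runs in polynomial time and makes at most $nL$ demand queries and $2n$ value queries.

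Value queries can be simulated by demand queries in the standard way [4], which we recall. For $j\notin T$, give the items of $T$ price $0$, give $j$ a price $q\in\{\frac12,\frac32,\dots\}$, and give all other items price $M+1$. By monotonicity, the answer contains $j$ exactly when $f(T\cup\{j\})-f(T)>q$. Binary search thus finds this marginal value with $O(\log(M+1))$ queries. Every value $f(S)$ is a sum of at most $n$ marginal values. ∎

**Remark.** The assumption on the values serves only to count bits and to simulate value queries. For real-valued $f$ with both kinds of query available, use $f(N)+1$ as the prohibitive price. The ratio is unchanged, and $nL$ demand queries and $2n$ value queries still suffice, whatever the range of $f$. Rounding each nonzero stored value up to a power of two loses a further factor of at most $2$, and then only the exponents need to be stored.

## 3 Other Choices of the Chain

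### 3.1 Using Fewer Queries

Cohavi and Dobzinski [5] need only $O(n)$ demand and value queries in total. One extra test in Step 2 recovers this bound as well.

**Proposition 3.1.** *A $2\lambda$-sketch can be found with $2n$ value queries and $O(\sqrt n\log^{3/2}n)$ demand queries.*

*Proof.* Query the singletons first. In Step 2, if some $j\in R_i$ has $f(\{j\})\ge f(R_i)/\lambda$, let $D_i=\{j\}$ instead of applying the lemma. If such a step has $i<t$ in the proof of Claim 2.1, then $f(\{j\})>f(S)$. Hence $S\cap D_i=\emptyset$, and (2.1) still holds.

In any other step, take $S=\{j\}$ with $j\in D_i$ in Lemma 2.1. This gives $1/|D_i|<L/\lambda$. Since the blocks are disjoint, the lemma is applied at most $nL/\lambda=\lambda$ times, for a total of at most $\lambda L$ demand queries. ∎

### 3.2 Subadditive Functions Admit $2\sqrt n$-Sketches

The logarithm disappears if we build the chain by the greedy rule for set cover. The analysis is in the spirit of [9, 10]. For the algorithmic part we use the fact that a rational-valued submodular function, given by a value oracle, can be minimized in polynomial time [11].

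**Proposition 3.2.** *Every subadditive $f$ has a $2\sqrt n$-sketch of $O(n\log n)$ bits. If $f$ is submodular, this sketch can be found in polynomial time with value queries.*

*Proof.* Let $U_0=\emptyset$. While $U_i\ne N$, choose a nonempty $B_i\subseteq N\setminus U_i$ minimizing $f(B_i)/|B_i|$, and let $U_{i+1}=U_i\cup B_i$. Let $\mathcal C$ be the chain of the sets $U_i$.

Given $S$, let $t$ be the first index with $|S\setminus U_t|\le\sqrt n$. For $i<t$, the set $S\setminus U_i$ was a candidate for $B_i$, so $f(B_i)/|B_i|\le f(S)/\sqrt n$. Thus

$$f(U_t)\le\sum_{i<t}f(B_i)\le\frac{f(S)}{\sqrt n}\sum_{i<t}|B_i|\le\sqrt n\,f(S).$$

It follows that $h_{\mathcal C}(S)\le2\sqrt n\,f(S)$, and $h_{\mathcal C}/(2\sqrt n)$ is the required sketch.

If $f$ is submodular, then so is $B\mapsto f(B)-\rho|B|$. Minimizing it over $B\subseteq N\setminus U_i$ either finds a set of ratio less than $\rho$ or shows that there is none. Distinct ratios differ by at least $1/n^2$, so binary search over $\rho\in[0,M+1]$ finds $B_i$. ∎

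Together with the lower bound of [1, Theorem 3.1], this shows that the optimal sketching ratio for subadditive functions is $\Theta(\sqrt n)$. We do not know whether polynomially many demand queries can achieve ratio $O(\sqrt n)$ for all subadditive functions.
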